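\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}
\usepackage{pifont}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cm}{\ding{51}}
\newcommand{\xm}{\ding{55}}

\title{Pooling in Delayed Bandits: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many actions lead to the same few states, one late outcome teaches a learner about all of
them. \citet{baghi2026} quantifies this for the algorithm \textsc{State-EXP3}. With $K$ actions, $T$
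rounds and delay $d$, its regret has leading term $\sqrt{2(3.3V^-+2dT)\log K}$, where $V^-$ measures
how much the actions differ in the states they produce. The known proof shows by induction that no
action's probability grows much during a wait, and then carries two estimates from one play
distribution to another. We replace these steps by one elementary inequality between averages of
exponentials. The resulting proof uses one distribution per round, needs no induction, and holds at
every learning rate. It gives the original bound, and it also gives
$\sqrt{2(eV^-+2dT)\log K}+\log K$. We add a short proof of the accompanying drift lower bound that
needs no tail estimate.
\end{abstract}

\section{Introduction}

A shop that recommends an item sees at once how the visitor reacts, and learns much later whether a
sale followed. If the chance of a sale depends on the item only through that reaction, the late news
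is evidence about every item that could have caused the same reaction. \citet{esposito2023} study
such delayed bandits with intermediate observations. For a known action-to-state map, the main
theorem of \citet{baghi2026} bounds the regret of exponential weights by an overlap term plus a delay
term, with only logarithmic dependence on the number of actions.

The difficulty in proving it is a mismatch of distributions. The loss estimate of round $t$ has small
variance under the distribution $x_t$ that generated it, but it is applied to the later distribution
$x_{t+d}$. Following \citet{cesabianchi2019} and \citet{thune2019}, Baghi proves $x_{t+d}\le e\,x_t$
by strong induction, which requires a learning rate of at most $1/(e(d+1))$. The variance is then
transferred from $x_{t+d}$ to $x_t$ at the price of a factor $e$. A second argument transfers the
loss itself, and the last $d$ rounds are charged separately.

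We avoid all four steps. For a probability vector $x$ and nonnegative vectors $g,z$, with products
and exponentials taken coordinatewise,
\begin{equation}\label{eq:key}
\frac{\ip{x}{e^{-g-z}}}{\ip{x}{e^{-g}}}\ \le\ \ip{x}{e^{-z}}\;e^{\ip{x}{gz}} .
\end{equation}
This takes a few lines to prove (Lemma~\ref{lem:key}). Let $z$ be the current estimate and $g$ the
sum of the estimates still awaited, both scaled by the learning rate. The left side is then one step
of the usual potential. The right side is the step that would occur with no delay, times a factor
that accounts for the whole cost of the delay. Both are evaluated at $x_t$, so there is nothing to
transfer. Table~\ref{tab:proofs} compares the neighbouring analyses.

\begin{table}[H]\centering\small
\caption{The neighbouring analyses, as published. The effective dimension $v_t$ is defined in
Section~\ref{sec:alg}.}
\label{tab:proofs}
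\begin{tabular}{@{}lcccc@{}}
\toprule
 & delayed & pooled estimate & pays $v_t-1$ & no bound on $x_{t+d}/x_t$ needed \\
\midrule
\citet{zimmert2020} & \cm & \xm & \xm & \cm \\
\citet{gyorgy2021}  & \cm & \xm & \xm & \cm \\
\citet{eldowa2024}  & \xm & \cm & \cm & -- \\
\citet{baghi2026}   & \cm & \cm & \cm & \xm \\
this paper          & \cm & \cm & \cm & \cm \\
\bottomrule
\end{tabular}
\end{table}

Two earlier proofs are closest in method. Splitting a potential step into an undelayed part and a
delay correction is due to \citet{zimmert2020}. They bound the correction in expectation through
local norms, for estimates supported on one action. Inequality~\eqref{eq:key} is a pathwise
counterpart for exponential weights that allows any nonnegative estimates. \citet{gyorgy2021} give a
short analysis of delayed \textsc{EXP3} that needs no upper bound on probability ratios, by comparing
with a forecaster that sees one round ahead. Our cross term $\ip{x}{gz}$ already appears there.
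Applied to the pooled estimate, their argument gives $\log K/\eta+\eta(V^-+(d+1)T)$. This has the
right order for $d\ge1$, but it does not imply Baghi's bound when $V^-$ is small compared with $T$,
because it pays the uncentred second moment. The centring that removes this excess, and the quantity
$v_t-1$, come from \citet{eldowa2024}. The moment computations of Appendix~\ref{app:pool} are also
in \citet{baghi2026}, and we prove them again here. Our contribution is the use of \eqref{eq:key} to
let the centred, undelayed argument run unchanged under delay. A different way around the mismatch
is to bias the estimator, as \citet{levy2025} do, but that changes the algorithm.

\section{Problem formulation}\label{sec:setting}

We use the model of \citet{baghi2026}. It has $K\ge2$ actions, a finite set $\Sset$ of states, a
known row-stochastic matrix $P$, a horizon $T$ and an integer delay $d\ge0$. Vectors
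$\theta_1,\dots,\theta_T\in[0,1]^{\Sset}$ are fixed before play. In round $t$ the learner draws
$A_t\sim x_t$ and sees $S_t\sim P(\cdot\mid A_t)$. A loss $X_t\in[0,1]$ is generated with
\[
\Ex[X_t\mid\F_{t-1},A_t,S_t]=\theta_t(S_t),
\]
and the learner can first use it in round $t+d+1$. Here $\F_t$ records everything generated in
rounds $1,\dots,t$, delivered or not, and is trivial for $t\le0$. With $c_t=P\theta_t$, the
pseudo-regret is
\[
\Ex[R_T]=\Ex\Bigl[\sum_tc_t(A_t)\Bigr]-\min_a\sum_tc_t(a).
\]
Logarithms are natural unless a base is shown.

\textbf{Stale losses.} In the lower bound the learner is also shown $m_t=c_{\max\{1,t-d\}}$ before it
acts. The drift of an instance is $E_2=\sum_t\|c_t-m_t\|_\infty^2$.

\section{Pooling at every learning rate}\label{sec:alg}

\textsc{State-EXP3} applies exponential weights to the delivered values of the \textsc{EXP4} estimate
of \citet{auer2002}. With $q_t(s)=\sum_ax_t(a)P(s\mid a)$, and $\hat c_r=0$ for $r\le0$, it sets
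\[
\hat c_t(a)=\frac{P(S_t\mid a)\,X_t}{q_t(S_t)},\qquad
x_t(a)\ \propto\ \exp\Bigl(-\eta\sum_{r\le t-d-1}\hat c_r(a)\Bigr).
\]
Thus $x_t$ has full support and is $\F_{t-d-1}$-measurable. Sums over states omit those that no
action reaches, so every $q_t(s)$ below is positive. The \emph{effective dimension} is
$v_t=\sum_{s,a}x_t(a)P(s\mid a)^2/q_t(s)$. It is at most $|\Sset|$ because
$P(s\mid a)^2\le P(s\mid a)$.

\begin{theorem}\label{thm:main}
Suppose that $\sum_t(v_t-1)\le V^-$ always, for a constant $V^-$. For every $\eta>0$,
\textup{\textsc{State-EXP3}} satisfies
\begin{equation}\label{eq:rate}
\Ex[R_T]\ \le\ \frac{\log K}{\eta}+\frac\eta2\bigl(e^\eta V^-+2dT\bigr).
\end{equation}
In particular, for any $\eta_0>0$ and $C\ge e^{\eta_0}$, the rate
$\eta=\min\bigl\{\eta_0,\sqrt{2\log K/(CV^-+2dT)}\bigr\}$ gives
\begin{equation}\label{eq:tuned}
\Ex[R_T]\ \le\ \sqrt{2(CV^-+2dT)\log K}+\frac{\log K}{\eta_0}.
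\end{equation}
\end{theorem}

Taking $\eta_0=1/(e(d+1))$ and $C=3.3$ yields
\[
\Ex[R_T]\le\sqrt{2(3.3V^-+2dT)\log K}+e(d+1)\log K .
\]
This is Theorem~1 of \citet{baghi2026}, at the rate chosen in its proof and without its final term
$+d$. For the other rates $\eta\le1/(e(d+1))$, that proof gives
$\log K/\eta+\frac\eta2(3.3V^-+2dT)+d$, which \eqref{eq:rate} also implies. (The original statement
says ``any'' such $\eta$, but the square-root form needs tuning; see Remark~\ref{rem:tuning}.) Taking
$\eta_0=1$ and $C=e$ gives the bound in the abstract.

The proof follows the total weight of all estimates formed so far, whether or not they have arrived.
Inequality~\eqref{eq:key} and a Taylor expansion bound each of its steps by a loss, a variance and a
cross term. In expectation the variance costs at most $v_t-1$ and the cross term at most $d$.
Appendices~\ref{app:pool} and~\ref{app:main} contain the whole argument.

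\paragraph{The lower bound.} Baghi's second theorem shows that drift forces regret even when stale
losses are revealed. It is independent of Theorem~\ref{thm:main}, and its proof can also be shortened.

\begin{theorem}\label{thm:lower}
Let $1\le d\le T/2$, $0\le\mathcal E\le T/4$ and $1\le J\le\min\{K,|\Sset|\}-1$. For every algorithm,
with or without access to $m_t$, there is an instance with at most $J$ drifting states and
$E_2\le\mathcal E$ on which
\[
\Ex[R_T]\ \ge\ \tfrac1{30}\sqrt{d\,\mathcal E\min\{1+\log J,\,T/d\}}.
\]
\end{theorem}

The original proof estimates the maximum of $J$ independent random walks, using a binomial tail bound
and three parameter regimes. We label the actions by subsets, so that the maximum becomes a sum and a
fourth moment suffices (Appendix~\ref{app:lower}). Remark~\ref{rem:KT} treats the additional
$\sqrt{KT}$ term for learners that do not see $m_t$.

\section{Discussion}

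The additive cost of delay does not depend on the play distribution staying within a constant factor
of its earlier values. It follows from the estimates being nonnegative with conditional mean at most
one. The structure of $P$ matters only in the undelayed part of each step, where it controls the
variance. The limitations of the original result remain: $P$ must be known, the tuning uses $V^-$,
and the upper bound does not improve when $E_2$ is small.

\appendix

\section{Moments of the pooled estimator}\label{app:pool}

\begin{proposition}\label{prop:moments}
Let $G_t=\sum_{r=t-d}^{t-1}\hat c_r$ be the sum of the estimates awaited in round $t$. Then
\begin{enumerate}\itemsep1pt
\item[(a)] $\ip{x_t}{\hat c_t}=X_t$ and $\Ex[\hat c_t\mid\F_{t-1}]=c_t$;
\item[(b)] $\Ex[\ip{x_t}{(\hat c_t-X_t)^2}\mid\F_{t-1}]\le v_t-1$;
\item[(c)] $\Ex\ip{x_t}{G_t\hat c_t}\le d$.
\end{enumerate}
\end{proposition}

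\begin{proof}
(a) The first identity is the definition of $q_t$. Given $\F_{t-1}$, the law of $S_t$ is $q_t$, so
$\hat c_t(a)$ has conditional mean $\sum_sP(s\mid a)\theta_t(s)=c_t(a)$.

(b) Factor out $X_t^2\le1$. The conditional expectation is then at most
\[
\sum_{s,a}q_t(s)x_t(a)\Bigl(\frac{P(s\mid a)}{q_t(s)}-1\Bigr)^2=v_t-2+1 .
\]

(c) For $\max\{1,t-d\}\le r<t$, the vector $x_t$ is $\F_{r-1}$-measurable. Conditioning on $\F_{t-1}$
and then on $\F_{r-1}$ gives $\Ex\ip{x_t}{\hat c_r\hat c_t}=\Ex\ip{x_t}{c_rc_t}\le1$. There are at
most $d$ such $r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: additive delay from one inequality}\label{app:main}

\begin{lemma}\label{lem:key}
Inequality~\eqref{eq:key} holds for every probability vector $x$ and all $g,z\in[0,\infty)^K$.
\end{lemma}

\begin{proof}
Put $u=e^{-g}$ and $w=e^{-z}$. In each coordinate, $u+w-uw=1-(1-u)(1-w)$ is at least $e^{-gz}$.
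Indeed, if $g\ge1$ it is at least $w\ge e^{-gz}$. If $g\le1$ it is at least
$1-g+ge^{-z}\ge e^{-gz}$, by $1-u\le g$ and convexity. Therefore
\[
\frac{\ip{x}{uw}}{\ip{x}{u}}
\ \le\ \frac{\ip{x}{w}}{\ip{x}{u+w-uw}}
\ \le\ \frac{\ip{x}{w}}{\ip{x}{e^{-gz}}}
\ \le\ \ip{x}{w}\,e^{\ip{x}{gz}} .
\]
The first step adds $\ip{x}{w-uw}\ge0$ to the numerator and denominator of a fraction that is at most
one. The last is Jensen's inequality.
\end{proof}

The first step is a form of the familiar bound $\Pr(A\cap B)\Pr(A\cup B)\le\Pr(A)\Pr(B)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W_t=\sum_a\exp(-\eta\sum_{r\le t}\hat c_r(a))$, so that $W_0=K$. By the definition of $x_t$ and
Lemma~\ref{lem:key},
\[
\log\frac{W_t}{W_{t-1}}
=\log\frac{\ip{x_t}{e^{-\eta G_t-\eta\hat c_t}}}{\ip{x_t}{e^{-\eta G_t}}}
\ \le\ \log\ip{x_t}{e^{-\eta\hat c_t}}+\eta^2\ip{x_t}{G_t\hat c_t}.
\]
The vector $y=\eta(\hat c_t-X_t)$ has mean zero under $x_t$ by Proposition~\ref{prop:moments}(a). Its
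entries are at least $-\eta$, so Taylor's theorem gives $e^{-y}\le1-y+e^\eta y^2/2$. Averaging and
using $\log(1+b)\le b$,
\[
\log\ip{x_t}{e^{-\eta\hat c_t}}\ \le\ -\eta X_t+\frac{\eta^2e^\eta}{2}\ip{x_t}{(\hat c_t-X_t)^2}.
\]
Sum over $t$ and use $\log W_T\ge-\eta\sum_t\hat c_t(a)$. For every action $a$, on every path,
\[
\sum_t\bigl(X_t-\hat c_t(a)\bigr)\ \le\ \frac{\log K}{\eta}
+\frac{\eta e^\eta}{2}\sum_t\ip{x_t}{(\hat c_t-X_t)^2}+\eta\sum_t\ip{x_t}{G_t\hat c_t}.
\]
Let $a$ minimize $\sum_tc_t(a)$ and take expectations. Since $\Ex X_t=\Ex c_t(A_t)$,
Proposition~\ref{prop:moments} turns this into \eqref{eq:rate}.

For \eqref{eq:tuned}, put $B=CV^-+2dT$, reading $\eta=\eta_0$ if $B=0$. As $e^\eta\le C$, the second
term of \eqref{eq:rate} is at most $\eta B/2\le\sqrt{(B/2)\log K}$. The first is at most
$(\log K)/\eta_0+\sqrt{(B/2)\log K}$.
\end{proof}

\begin{remark}[Tuning is necessary]\label{rem:tuning}
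No bound of order $\sqrt T$ can hold for all small $\eta$. Take $K=2$, $d=1$, $P$ the identity,
$\theta_t=(0,1)$ and $X_t=\theta_t(S_t)$, so that $V^-=T$ is valid. For fixed $T$ and $\eta\to0$,
each $x_t$ tends to the uniform distribution on each of the finitely many paths. The regret then
tends to $T/2$.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}: the lower bound}\label{app:lower}

\textbf{Proof idea.} As in \citet{baghi2026}, the losses follow random signs that stay fixed for $d$
rounds, so a sign is learned only after it has expired. We group these blocks into about $\log_2J$
phases and provide one action for each set of phases. The best action collects the gain of every
favourable phase. This use of phases is the device in the lower bound of \citet{bendavid2009}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $M=\min\{1+\log J,T/d\}$ and define the positive integers
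\[
n=\lfloor T/d\rfloor-1,\qquad j=\lfloor\log_2(J+1)\rfloor,\qquad k=\min\{j,n\},\qquad
\ell=\lfloor n/k\rfloor .
\]
Since $T/d\le n+2\le3n$ and $1+\log J\le j+2\le3j$, we have $k\ge M/3$ and $k\ell\ge n/2\ge T/(6d)$.

Label $2^k\le J+1$ states by the subsets $I$ of $\{1,\dots,k\}$. Give each of them an action that
reaches it surely, and send any remaining actions to $\emptyset$. Cut time into blocks of $d$ rounds.
Skip the first block, and group the next $k\ell\le n$ blocks into $k$ phases of $\ell$ blocks. Draw an
independent uniform sign $\sigma_b$ for each of these blocks. During block $b$ of phase $i$ set
\[
\theta_t(I)=\tfrac12-\varepsilon\sigma_b\mathbf 1\{i\in I\},\qquad
\varepsilon=\tfrac12\sqrt{\mathcal E/T}\le\tfrac14 .
\]
All other means are $\frac12$, and $X_t=\theta_t(S_t)$. At most $2^k-1\le J$ states drift, and
$E_2\le4\varepsilon^2T=\mathcal E$ for every choice of signs.

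In a block that carries a sign, all delivered outcomes and all stale vectors come from earlier
blocks. So $A_t$ is independent of the current sign, and the learner's total loss has mean $T/2$. Let
$Y_i$ be the sum of the signs in phase $i$. The action labelled $I$ has total loss
$T/2-\varepsilon d\sum_{i\in I}Y_i$, which is smallest for $I=\{i:Y_i>0\}$. Averaged over the signs,
the regret is therefore $\varepsilon dk\,\Ex|Y_1|/2$. Since $\Ex Y_1^2=\ell$ and
$\Ex Y_1^4\le3\ell^2$, H\"older's inequality gives
$\Ex|Y_1|\ge(\Ex Y_1^2)^{3/2}(\Ex Y_1^4)^{-1/2}\ge\sqrt{\ell/3}$. Hence some fixed choice of signs
gives regret at least
\[
\varepsilon dk\sqrt{\frac{\ell}{12}}
=\sqrt{\frac{\mathcal Ed^2\cdot k\cdot k\ell}{48\,T}}
\ \ge\ \sqrt{\frac{d\,\mathcal EM}{864}}\ \ge\ \frac{\sqrt{d\,\mathcal EM}}{30}. \qedhere
\]
\end{proof}

\begin{remark}[Without stale losses]\label{rem:KT}
For learners that do not see $m_t$, \citet{baghi2026} adds a term $\sqrt{KT}$ by citing a known lower
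bound, and the same can be done here. For $2\le K\le T$, every bandit algorithm has pseudo-regret
$\Omega(\sqrt{KT})$ on some $K$-armed instance with i.i.d.\ Bernoulli losses
\citep[proof of Theorem~5.1]{auer2002}. If $|\Sset|\ge K$, giving each action its own state embeds
that instance with $E_2=0$, and delay only withholds information. The larger of the two lower bounds
is at least half their sum, which gives $\Omega(\sqrt{KT}+\sqrt{d\,\mathcal EM})$. Some condition on
$|\Sset|$ is needed for this term: with $|\Sset|=2$, $d=1$ and $K=T$, Theorem~\ref{thm:main} gives
regret $O(\sqrt{T\log T})$.
\end{remark}

\end{document}
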